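\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\title{Tight bounds for offline tuning of the noise parameter in GP-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GP-UCB takes a noise variance as a hyperparameter, and one way to set it is to learn it from earlier optimization tasks. With $n$ candidate points, horizon $T$ and mean rewards in $[0,H]$, Sharma and Suggala showed that $O((H/\epsilon)^2\,T\log nT)$ offline tasks suffice to come within $\epsilon$ of the best average regret. Since only one number is learned, the factor $T$ might seem to be an artifact of the analysis. We show that it is necessary. For $n\ge 5T$, the worst-case number of tasks is $\Theta((H/\epsilon)^2\,T\log(n/T))$. The lower bound holds for points on the real line, with the squared exponential kernel or any Mat\'ern kernel of smoothness above $1/2$. It applies to every exploration schedule, and to every learner, even one that sees each offline task in full. That construction uses exact evaluations. A second one, for the linear kernel, shows that $\Omega(T)$ tasks are still needed under Gaussian noise of constant variance. In both, GP-UCB writes out the digits of its own hyperparameter through the points it selects.
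\end{abstract}

\section{Introduction}

GP-UCB \cite{SKKS10} is a standard algorithm for maximizing a function that is expensive to evaluate. Its posterior depends on a noise variance parameter $s$, also called the ridge or nugget. The value of $s$ with the smallest regret need not be the true noise variance, so it is natural to tune $s$ on related tasks that have already been solved.

Sharma and Suggala \cite{SS25} formalized this approach and bounded its \emph{inter-task sample complexity}, the number of offline tasks needed. Their bound for the exploration parameter of UCB is logarithmic in the horizon $T$. Their bound for the noise parameter of GP-UCB on $n$ points \cite[Theorem 8.1]{SS25} is
\[
O\left(\left(\tfrac H\epsilon\right)^2\left(T\log nT+\log\tfrac1\delta\right)\right).
\]
This is the bound one would get if almost every sequence of $T$ points were produced by some value of $s$. There are reasons to doubt that this can happen. The parameter is a scalar, each posterior depends smoothly on it, and the experiments in \cite{SS25} find a loss function with only about ten pieces. Observation noise should, if anything, smooth the loss further.

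We therefore ask: \emph{can tuning one scalar in GP-UCB really require a number of tasks that is linear in the horizon?} It can, already for the usual kernels in one dimension. Our contributions are as follows.

\begin{itemize}
\item We sharpen the term $T\log nT$ in the upper bound to $\log\binom{n+T}{T}$, and give a criterion for lower bounds against arbitrary learners (Section \ref{sec:sc}).
\item We prove a matching lower bound for all $n\ge5T$, for squared exponential and Mat\'ern kernels on the line (Section \ref{sec:line}). The sample complexity is thus determined up to an absolute constant in $n,T,H,\epsilon$ and $\delta$. In particular, the bound of \cite{SS25} can be improved by only a constant factor once $n\ge T^{1+\Omega(1)}$.
\item We show that noise does not remove the obstruction (Section \ref{sec:noise}). For the linear kernel, GP-UCB can reveal $\Omega(T)$ bits of $s$ simultaneously for all noise sequences bounded by $H/8$.
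\end{itemize}

\section{Related Work}

\paragraph{Hyperparameter Transfer.} The closest work is \cite{SS25}, whose framework we use. Its derandomization method has since been applied to improving bandits \cite{BGRS25}. Both works bound the number of tasks from above. Our upper bound applies to GP-UCB the counting of pull vectors that \cite{SS25} use for UCB. Another line of work estimates the Gaussian process prior from past tasks \cite{WKK18,WDS24}, assuming that the tasks are drawn from such a prior. We know of no earlier lower bound, growing with $T$, on the number of tasks needed to tune GP-UCB.

\paragraph{Lower Bounds in Data-driven Algorithm Design.} In data-driven algorithm design \cite{GR17,Bal20}, a single parameter is known to be capable of large complexity: \cite{BNVW17} give a one-parameter family of linkage algorithms whose pseudo-dimension is linear in the number of points. The lasso path can likewise have exponentially many pieces \cite{MY12}. Recent lower bounds for hyperparameter tuning \cite{LNN26,NN26} are free to design a piecewise polynomial training objective. In our main theorem the algorithm, the kernel and the dimension are prescribed, and all tasks share one domain.

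\paragraph{Bit Extraction.} Shattering a set by reading the digits of a real parameter is a classical technique for neural networks \cite{BMM98}. We find the parameters by the nested interval argument of one-dimensional dynamics \cite{LY75}. Our treatment of noise resembles the iterative error correction of feedback coding \cite{SK66}. The new step is to realize these mechanisms inside the GP-UCB update.

\paragraph{Regret in Kernel Bandits.} Minimax lower bounds \cite{SBC17}, and analyses of how the nugget affects regret \cite{WWC26}, concern the difficulty of a single task. They do not address how many tasks are needed to compete with the best hyperparameter.

\section{Preliminaries}

Fix an ordered set $\cC$ of $n$ points, a kernel $k$ with $k(x,x)\le1$, and exploration weights $q_t=\sqrt{\beta_t}>0$. The parameter $s$ ranges over $\cP=[s_{\min},s_{\max}]$, where $0<s_{\min}<s_{\max}$. A \emph{task} $P$ consists of a function $f:\cC\to[0,H]$ and a noise level $\varsigma\ge0$. Selecting $x_t$ in round $t$ returns $y_t=f(x_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\varsigma^2)$.

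Let $K_t=[k(x_i,x_j)]_{i,j\le t}$, $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$ and $\mathbf y_t=[y_i]_{i\le t}$. The algorithm GP-UCB$(s)$ computes
\[
\mu_t(x)=\mathbf k_t(x)^\top(K_t+sI)^{-1}\mathbf y_t,\qquad
\sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(K_t+sI)^{-1}\mathbf k_t(x),
\]
and in round $t$ it maximizes the \emph{index} $U_t(x)=\mu_{t-1}(x)+q_t\sigma_{t-1}(x)$.\footnote{The pseudocode in \cite{SS25} prints the variance in place of $\sigma_t$. We follow the original algorithm \cite{SKKS10}.} Ties go to the first point, which on the real line is the leftmost one. Throughout, we write
\[
u=\frac1{1+s},\qquad u_0=\frac1{1+s_{\min}},\qquad v=v(s)=\frac u{u_0}\in(0,1].
\]
Further observations only reduce the variance, so for kernels with unit diagonal,
\begin{equation}\label{eq:mono}
\sigma_t^2(x)\le1-u\,k(x,x_r)^2\qquad\text{for all }r\le t.
\end{equation}

The loss is the expected average regret $l_T^P(s)=\bbE\,\frac1T\sum_{t=1}^T(\max f-f(x_t))$. A learner receives $N$ independent tasks from an unknown distribution $\cD$ and outputs $\hat s\in\cP$. It is an \emph{$(\epsilon,\delta)$-learner} if for every $\cD$, with probability at least $1-\delta$,
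\[
\bbE_{P\sim\cD}\,l_T^P(\hat s)\le\inf_{s\in\cP}\bbE_{P\sim\cD}\,l_T^P(s)+\epsilon .
\]
We give the learner the complete description of each offline task. Our lower bounds therefore hold for every data collection policy and any number of evaluations per task.

Following \cite{SS25}, let $\mathbf z$ be a table that fixes in advance the outcome of the $j$-th evaluation of each point, and let $l_T^{P,\mathbf z}(s)$ be the resulting average regret. The \emph{derandomized dual complexity} $Q_\cD$ is the expected number of constant pieces of $s\mapsto l_T^{P,\mathbf z}(s)$.

\section{Sample complexity of tuning the noise parameter}\label{sec:sc}

We begin with the upper bound that our constructions will match. All theorems are proved in full in the appendix, and the implied constants in their statements are absolute.

\begin{theorem}\label{thm:upper}
For any $\cC$, $k$ and $\cD$, we have $\log Q_\cD=O(\log\binom{n+T}T)$. A sample of
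\[
N=O\left(\left(\frac H\epsilon\right)^2\left(\log\binom{n+T}{T}+\log\frac1\delta\right)\right)
\]
tasks satisfies $\sup_{s\in\cP}|\frac1N\sum_il_T^{P_i,\mathbf z_i}(s)-\bbE_{P\sim\cD}\,l_T^P(s)|\le\epsilon/2$ with probability at least $1-\delta$. Hence minimizing the empirical loss is an $(\epsilon,\delta)$-learner.
\end{theorem}

The first term is $O(T\log(n/T))$ for $n\ge2T$, and $O(n\log(2T/n))$ for $n\le T$. So linear growth in the horizon can last only until $T$ is about $n$.

A large pseudo-dimension alone would not make tuning hard, because a single parameter might be the best one on all the shattered tasks. We need pairs of tasks on which \emph{every} parameter faces the same trade-off.

\begin{definition}\label{def:pairs}
Pairs of tasks $(P_j^+,P_j^-)_{j\in[M]}$ are \emph{$\epsilon$-shattered} if there are numbers $c_j\in\R$ and $\Delta_j\ge H/4$, and functions $g_j:\cP\to[-1,1]$, such that
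\begin{enumerate}
\item[(i)] $|l_T^{P_j^\pm}(s)-(c_j\mp\Delta_jg_j(s)/2)|\le\epsilon$ for all $j$ and all $s\in\cP$, and
\item[(ii)] every $\tau\in\{-1,1\}^M$ equals $(g_1(s),\dots,g_M(s))$ for some $s\in\cP$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:pairs}
Let $0<\epsilon\le H/192$ and $0<\delta\le1/4$. If $M\ge1$ pairs of tasks are $\epsilon$-shattered, then every $(\epsilon,\delta)$-learner needs $N=\Omega((H/\epsilon)^2(M+\log\frac1\delta))$ tasks, even if $\cD$ is known to be supported on these pairs.
\end{theorem}

\section{Tuning on the real line}\label{sec:line}

Our main result is the following.

\begin{theorem}\label{thm:line}
Let $k$ be the squared exponential kernel or a Mat\'ern kernel of smoothness $\nu>1/2$ on $\R$, with unit variance and any lengthscale. Fix any $H$, any interval $\cP$ and any positive $\beta_1,\dots,\beta_T$. Let $T\ge6$, $n\ge5T$, $0<\epsilon\le H/192$ and $0<\delta\le1/4$. Then there is a set $\cC\subset\R$ of $n$ points on which $\Omega(T\log(n/T))$ pairs of noise-free tasks are $\epsilon$-shattered. On this set, the optimal number of tasks for an $(\epsilon,\delta)$-learner is
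\[
\Theta\left(\left(\frac H\epsilon\right)^2\left(T\log\frac nT+\log\frac1\delta\right)\right).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We place $T$ small clusters of about $n/T$ points along the line, with large gaps between them. Let $E_t$ be the rescaled difference between the $t$-th observation and its prediction. The index of a point in the next cluster is governed by $cE_t-c^2/2$, where $c$ is the point's rescaled correlation with $x_t$. So GP-UCB rounds $E_t$ to the nearest available $c$.

We choose the value of $f$ at each point to cancel the rounded part of the prediction. Then $E_{t+1}-1$ is a magnified copy of the rounding error. The second round makes $E_2$ depend on $s$, and each later round extracts one more digit, in a base of order $n/T$.

If $f$ is lowered to zero at the selected point, $E_t$ becomes negative. The algorithm then leaves the clusters for a distant region where $f=H$. A task can therefore test any one bit of any one digit, with a reward difference of order $H$.
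\end{proof}

\begin{remark}
In Theorem \ref{thm:line}, the vector of losses on the $M$ tasks $P_j^+$ takes at least $2^M$ values. One of these losses therefore has at least $2^M/M$ pieces. Thus $Q_\cD=(n/T)^{\Omega(T)}$ for a distribution concentrated on a single noise-free task.
\end{remark}

\section{Tuning with noisy observations}\label{sec:noise}

The construction above stores its digits in the posterior mean, where noise would erase them. The posterior variance does not depend on the observed values, and the next construction stores the digits there.

\begin{theorem}\label{thm:noise}
There is an absolute constant $C_0$ with the following property. Suppose that $q_t\ge4H$ for all $t$, and that $T\ge C_0\log\Gamma$, where
\[
\Gamma=\max\left\{\max_t\frac{q_t}H,\ 1+s_{\max},\ \frac{1+s_{\max}}{s_{\max}-s_{\min}}\right\}.
\]
Let $B\ge4$ be a power of two and let $n\ge(B+2)T$. Then there is a set $\cC$ of $n$ points in the unit ball of $\R^n$ such that the following holds for $k(x,x')=\langle x,x'\rangle$. For $0<\epsilon\le H/192$, $0<\delta\le1/4$ and any noise level
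\[
\varsigma\le\frac{H}{2B\sqrt{2\log(2TH/\epsilon)}},
\]
every $(\epsilon,\delta)$-learner needs $N=\Omega((H/\epsilon)^2(T\log B+\log\frac1\delta))$ tasks, even if all tasks are known to have noise level $\varsigma$.
\end{theorem}

\begin{proof}[Proof Sketch]
The points again form $T$ clusters. We make all points in unvisited clusters tie exactly, and then perturb the kernel slightly. To first order, GP-UCB rounds an affine function of $\bar\sigma Y$. Here $\bar\sigma$ is the common posterior standard deviation of the tied points, and $Y$ is a linear combination of noisy observations.

In a calibration phase $\bar\sigma=1$, and each selected point corrects $Y$ towards $1$. The noise in a correction is proportional to the size of the correction, so $|Y-1|$ falls geometrically. After that $Y$ is frozen, and each selected point subtracts one digit from $\bar\sigma$, which depends on $s$ and is free of noise.
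\end{proof}

Taking $B=(n/T)^{\Omega(1)}$ matches Theorem \ref{thm:upper}. Taking $B=4$ gives a linear lower bound at constant noise.

\begin{example}
Let $n=6T$ and use the schedule $\beta_t=2\log(nt^2\pi^2/(6\delta_0))$ of \cite{SKKS10}, with $\delta_0\in(0,1)$. Take $B=4$, $H=q_1/4$ and $\epsilon=H/192$. Then $q_t/H<7$, so $\Gamma$ is bounded in terms of $\cP$ alone, and the noise level $\varsigma=1/64$ is allowed. For all large $T$, tuning needs $\Omega(T)$ tasks. This is so even when the true variance is known and lies in $\cP$.
\end{example}

\section{Conclusion, Limitations and Future Work}

For $n\ge5T$, tuning the noise parameter of GP-UCB is as hard in the worst case as choosing among $(n/T)^{\Theta(T)}$ unrelated algorithms. A guarantee that is sublinear in $T$ needs a further assumption. A standard kernel in one dimension is not enough, and neither is observation noise by itself.

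The examples are worst-case and use exact arithmetic. In Theorem \ref{thm:line} the points are very unevenly spaced, and some values of $f$ are doubly exponentially small in $T$. They do not conflict with the small values of $Q_\cD$ that \cite{SS25} measured on regular grids. We leave open the sample complexity on such grids, and for stationary kernels under constant noise. We also do not know whether Theorem \ref{thm:upper} is tight for $n\ll T$, or whether the factor $\log(n/T)$ is needed under constant noise.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Fix $P$ and $\mathbf z$. The posterior does not depend on the order of the observations. It is therefore determined by $s$ and the vector counting the evaluations of each point. There are at most $\binom{n+T}T$ such vectors with total $t<T$.

Fix one of them, and two points $x,x'$. The difference of their indices is $\phi=A+\sqrt R-\sqrt{R'}$, where $A=\mu_t(x)-\mu_t(x')$, $R=q_{t+1}^2\sigma_t^2(x)$ and $R'=q_{t+1}^2\sigma_t^2(x')$. Each of $A,R,R'$ is a polynomial in $s$ of degree at most $T$, divided by $\det(K_t+sI)$. Each of $R,R'$ is either identically zero or positive for all $s>0$. So the four functions $A\pm\sqrt R\pm\sqrt{R'}$ are analytic on $(0,\infty)$. Their product, $(A^2-R-R')^2-4RR'$, is rational with numerator of degree at most $4T$.

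If the product is not identically zero, $\phi$ has at most $4T$ zeros. Otherwise one of the four factors vanishes identically. Subtracting that factor gives $\phi=i\sqrt R-i'\sqrt{R'}$ with $i,i'\in\{0,2\}$. Then $\phi$ has the same zeros as $i^2R-i'^2R'$, so it vanishes identically or has at most $T$ zeros.

The isolated zeros of all these functions cut $\cP$ into at most $Q=4Tn^2\binom{n+T}T+1$ intervals, counting single points. The whole run is constant on each interval, and $\log Q=O(\log\binom{n+T}T)$.

We finish with two known results. If every $s\mapsto l_T^{P,\mathbf z}(s)$ has at most $Q$ constant pieces, the loss class has pseudo-dimension $d=O(\log Q)$ \cite[Lemma 2.3]{Bal20}. For a $[0,H]$-valued class of pseudo-dimension $d$, a sample of size $O((H/\epsilon)^2(d+\log\frac1\delta))$ gives uniform accuracy $\epsilon/2$ with probability $1-\delta$ \cite{LLS01}. \qed

\section{Proof of Theorem \ref{thm:pairs}}

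We use Assouad's method \cite[Chapter 2]{Tsy09}. Let $\rho=96\epsilon/H\le1/2$. For $\tau\in\{-1,1\}^M$, let $\cD_\tau$ give probability $(1\pm\rho\tau_j)/(2M)$ to $P_j^\pm$. By (i), the expected loss of $s$ is within $\epsilon$ of
\[
\frac1M\sum_jc_j-\frac\rho{2M}\sum_j\Delta_j\tau_jg_j(s).
\]
Put $Z_\tau(s)=\frac1M\sum_j(1-\tau_jg_j(s))\in[0,2]$. By (ii), the excess loss of $s$ is at least $\rho HZ_\tau(s)/8-2\epsilon=12\epsilon Z_\tau(s)-2\epsilon$. So the learner fails whenever $Z_\tau(\hat s)>1/4$.

If $\tau$ and $\tau'$ differ in one coordinate, then
\[
\mathrm{KL}(\cD_\tau\|\cD_{\tau'})\le\frac\rho M\log\frac{1+\rho}{1-\rho}\le\frac{3\rho^2}M.
\]
Suppose $N\le M/(24\rho^2)$. By Pinsker's inequality, the two sample distributions are within $1/4$ in total variation. For uniformly random $\tau$, it follows that $\bbE[\tau_jg_j(\hat s)]\le1/4$ for each $j$, so $\bbE Z_\tau(\hat s)\ge3/4$. Since $Z_\tau\le2$, we get $\Pr[Z_\tau(\hat s)>1/4]\ge2/7>\delta$. Hence $N>M/(24\rho^2)$.

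Next, $Z_\tau+Z_{-\tau}=2$, so no output succeeds for both $\cD_\tau$ and $\cD_{-\tau}$. The divergence between these distributions is at most $3\rho^2$. The Bretagnolle--Huber inequality $\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ gives $2\delta\ge\frac12e^{-3N\rho^2}$, that is, $N\ge\log(1/(4\delta))/(3\rho^2)$. As $M\ge1$, the two bounds together prove the theorem. \qed

\section{Proof of Theorem \ref{thm:line}}

\paragraph{The kernel.} Write $k(x,x')=\kappa(|x-x'|)$, and let $\ell$ be the lengthscale. The function $\kappa$ is continuous and decreases strictly from $1$ to $0$. For $\kappa(r)=e^{-r^2/(2\ell^2)}$, put $\lambda(r)=r/\ell^2$ and $\gamma=\sqrt2$. For the Mat\'ern kernel, put $\lambda(r)=\sqrt{2\nu}/\ell$ and $\gamma=1$; then $\kappa(r)\sim C\,r^{\nu-1/2}e^{-\lambda r}$ as $r\to\infty$, for a constant $C>0$. In both cases these formulas give the following.
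\begin{enumerate}
\item[(K1)] $\kappa(r+r')=o(\kappa(r)\kappa(r'))$ as $\min\{r,r'\}\to\infty$.
\item[(K2)] $\kappa(r+d/\lambda(r))/\kappa(r)\to e^{-d}$ as $r\to\infty$, uniformly for bounded $d$.
\item[(K3)] If $r\to\infty$ while $\kappa(r')/\kappa(r)^2$ stays constant, then $\lambda(r')/\lambda(r)\to\gamma$.
\end{enumerate}

\paragraph{The labels.} Let $B\ge2$ be the largest power of two with $(B+3)T\le n$. Then $n/T<2B+3\le B^3$. Set
\[
W=B+2,\qquad G=256W^2,\qquad w_t=(64W)^{t-2}w_2\quad(2\le t\le T),
\]
where $w_2>0$ is so small that $w_2\le1-v(s_{\max})$ and $16Gw_T\le1$. Clusters $1$ and $2$ have the single label $1$. For $3\le t\le T$, cluster $t$ has the labels $1+bw_t$, for $b=0,\dots,B+1$. We call such a label a \emph{digit} if $1\le b\le B$, and a \emph{guard} otherwise. All labels lie in $[1,1.001]$.

\paragraph{The points.} Put $q_{T+1}=1$. For a small $\eta>0$, define the scales
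\[
\eta_1=\eta,\qquad\eta_t=\frac{u_0q_t}{Gq_{t+1}}\,\eta_{t-1}^2\quad(2\le t\le T),
\]
and define $d_t$ by $\kappa(d_t)=\eta_t$. The first point is $x(1,1)=0$. For $t\ge2$, the point of cluster $t$ with label $z$ is
\[
x(t,z)=d_1+\dots+d_{t-1}-\frac{\log z}{\lambda(d_{t-1})}.
\]
These at most $(B+2)T$ points form the \emph{chain}. The remaining points are added at the end of the proof.

Until $\eta$ is fixed, asymptotic notation refers to $\eta\to0$ and is uniform in $s\in\cP$. Clusters have bounded diameter, and the gaps between them tend to infinity. By (K2) and (K3),
\begin{equation}\label{eq:adj}
k(x(t,z),x(t+1,z'))=\eta_t\,(z'z^{-\gamma}+o(1)).
\end{equation}
By (K1), points $x<x'<x''$ in three different clusters satisfy
\begin{equation}\label{eq:skip}
k(x,x'')=o\big(k(x,x')\,k(x',x'')\big).
\end{equation}
Let $x$ be in cluster $r$ and $x'$ in cluster $t>r$. Induction on $t$, using these two estimates, gives
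\begin{equation}\label{eq:far}
\eta_rk(x,x')=O(\eta_t),\qquad\text{and}\qquad\eta_rk(x,x')=o(\eta_t)\ \text{ if }t\ge r+2 .
\end{equation}

\begin{lemma}\label{lem:limit}
Let $1\le t<T$. Suppose that $x_r=x(r,z_r)$ and $y_r=\eta_rq_{r+1}\psi_r$ for $r\le t$, where the $\psi_r$ do not depend on $\eta$. Define continuous functions of $s$ by
\begin{equation}\label{eq:E}
E_1=\psi_1,\qquad E_r=\psi_r-Gv\,z_rz_{r-1}^{-\gamma}E_{r-1}.
\end{equation}
\begin{enumerate}
\item[(a)] If $x$ is in one of the first $t$ clusters, then $\mu_t(x)=o(1)$ and $\sigma_t(x)\le1-\Omega(1)$.
\item[(b)] If $x$ is in a later cluster, then $\mu_t(x)=uq_{t+1}\eta_t\,k(x,x_t)\,(E_t+o(1))$.
\item[(c)] If $x=x(t+1,z)$ and $c=zz_t^{-\gamma}$, then $U_{t+1}(x)=q_{t+1}+uq_{t+1}\eta_t^2\,(cE_t-c^2/2+o(1))$. If $x$ is beyond cluster $t+1$, then $U_{t+1}(x)=q_{t+1}+o(\eta_t^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the entries of $(K_t+sI)^{-1}\mathbf y_t$ as $\eta_ra_r$. Then
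\[
(1+s)a_r+\sum_{j\ne r}\frac{\eta_jk(x_r,x_j)}{\eta_r}\,a_j=q_{r+1}\psi_r .
\]
The coefficient of $a_j$ tends to zero for $j>r$, because $\eta_j=o(\eta_r)$. It also tends to zero for $j\le r-2$, by \eqref{eq:far}. For $j=r-1$ it tends to $z_rz_{r-1}^{-\gamma}Gq_{r+1}/(u_0q_r)$, by \eqref{eq:adj}. The limiting system is lower triangular with diagonal $1+s$, and its solution is $uq_{r+1}E_r$. Hence $a_r=uq_{r+1}E_r+o(1)$.

Part (a) follows from this, \eqref{eq:mono}, and the bounded diameter of the clusters. Now let $x$ be beyond cluster $t$. For $r<t$, \eqref{eq:skip} and \eqref{eq:far} give $\eta_rk(x,x_r)=o(\eta_tk(x,x_t))$, which proves (b). Also $K_t\to I$ and $k(x,x_r)=o(k(x,x_t))$ for $r<t$. Therefore $\sigma_t(x)=1-(u/2+o(1))k(x,x_t)^2$. With (b), \eqref{eq:adj} and \eqref{eq:skip}, this proves (c).
\end{proof}

\paragraph{The base task.} Let $f(x(t,z))=\eta_tq_{t+1}\psi_t(z)$, where
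\[
\psi_1(1)=1,\qquad\psi_2(1)=1+G,\qquad\psi_t(z)=1+Gz^2\ \text{ for digits }z.
\]
For guards we proceed in increasing order of $t$. We take $\psi_t(z)$ to be a positive constant so large that \eqref{eq:E} gives $E_t\ge2$ for all $s\in\cP$ and all earlier labels. None of the $\psi_t(z)$ depends on $\eta$.

Put $X_t=z_t^\gamma E_t$. In Lemma \ref{lem:limit}(c),
\[
cE_t-c^2/2=\tfrac12z_t^{-2\gamma}\big(X_t^2-(z-X_t)^2\big).
\]
Since $c\in[0.99,1.01]$, this is at least $1/5$ when $E_t\ge3/4$. There are finitely many label histories. So for all small $\eta$, the following rule holds for every history $z_1,\dots,z_t$ with $t<T$ and every $s$ with $E_t(s)\ge3/4$.
\begin{enumerate}
\item[(R)] Every maximizer of $U_{t+1}$ on the chain has index above $q_{t+1}$ and lies in cluster $t+1$. The distance from its label to $X_t$ exceeds the smallest possible distance by at most $w_{t+1}/4$.
\end{enumerate}
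We use three consequences of (R). A label within $w_{t+1}/4$ of $X_t$ is always selected. A selected digit is within $w_{t+1}$ of $X_t$, since it has a neighboring label on each side. A guard is always followed by a guard, since it makes $X_t\ge2$.

\begin{lemma}\label{lem:digits}
Run GP-UCB$(s)$ on the chain with the base task, for small enough $\eta$.
\begin{enumerate}
\item[(a)] For every $s\in\cP$ and $t\le T$, the point $x_t$ lies in cluster $t$ and $E_t\ge3/4$.
\item[(b)] Every sequence of digits $z_3,\dots,z_T$ is selected for some $s\in\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first round selects the leftmost point, and $E_1=1$. By (R), the second round selects cluster $2$, and $X_2=E_2=1+G(1-v)\ge1$.

Assume the claim up to round $t$, where $2\le t<T$. By (R), $x_{t+1}$ is in cluster $t+1$. Let $z$ be its label. If $z$ is a guard, then $E_{t+1}\ge2$. Otherwise $z_3,\dots,z_{t+1}$ are all digits. In particular $X_2\le1+Ww_3$, so $1-v\le Ww_3/G=w_2/4$. Write $vz_t^{-2\gamma}=1-\omega$. Then
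\[
0\le\omega\le(1-v)+2\gamma(z_t-1)\le4Ww_t .
\]
As $0<X_t\le2$, the recursion \eqref{eq:E} becomes
\begin{equation}\label{eq:expand}
E_{t+1}=1+Gz\,(z-X_t+\omega X_t),\qquad0\le\omega X_t\le w_{t+1}/8 .
\end{equation}
Since $|z-X_t|\le w_{t+1}$, we obtain $|E_{t+1}-1|\le4Gw_T\le1/4$.

(b) For $2\le t\le T$, we construct nonempty compact intervals $I_t$ on which the first $t$ labels are the prescribed ones. For $t<T$ we also maintain $X_t(I_t)\supseteq[1,1+Ww_{t+1}]$. We may take $I_2=\cP$, because $X_2$ runs from $1$ to at least $1+Gw_2=1+4Ww_3$.

Given $I_t$, put $z=z_{t+1}$ and $w=w_{t+1}$. By continuity, $X_t$ maps some compact interval $I_{t+1}\subseteq I_t$ exactly onto $[z-w/4,z+w/4]$. On $I_{t+1}$ the label $z$ is selected, so \eqref{eq:expand} holds there. Suppose $t+1<T$. Where $X_t=z-w/4$, we have
\[
X_{t+1}\ge E_{t+1}\ge1+Gw/4=1+Ww_{t+2}.
\]
Where $X_t=z+w/4$, we use $z^\gamma\le1+3Ww$ and $G\ge24W$ to get
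\[
X_{t+1}\le(1+3Ww)(1-Gw/8)\le1.
\]
The intermediate value theorem completes the induction.
\end{proof}

\paragraph{Leaving the chain.} Consider a label history of length $t$, with $3\le t\le T/2$, and any $s$ with $E_{t-1}(s)\ge3/4$. Suppose the first $t-1$ observations have their base values, but $y_t=0$. Then Lemma \ref{lem:limit} applies with $\psi_t=0$, and $E_t\le-Gv(s_{\max})/2<0$. By parts (a) and (b) of that lemma, for all small $\eta$,
\begin{equation}\label{eq:exit}
\mu_t(x)+q_j\sigma_t(x)<q_j\qquad\text{for every chain point $x$ and every }j\le T .
\end{equation}
Now fix $\eta$ so small that (R) and \eqref{eq:exit} hold, and that $f\le\epsilon$ on the chain. There are finitely many histories, and for each one the relevant set of $s$ is compact. So the strict inequalities in (R) and \eqref{eq:exit} hold with a uniform positive margin.

Place the remaining points, at least $T$ of them, at $L,2L,3L,\dots$, and let $f=H$ there. We call them the \emph{reserve}. As $L\to\infty$, the correlation between a reserve point and any other point tends to zero. Hence, uniformly over $s$ and over all histories of length below $T$, two things happen. The index in round $j$ of an unvisited reserve point tends to $q_j$. The effect of reserve observations on the index of a chain point tends to zero.

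Fix $L$ so large that both errors are below a third of the margin. By (R), the base run never enters the reserve, so Lemma \ref{lem:digits} still describes it. By \eqref{eq:exit}, a run that follows the base run and then observes $0$ in round $t$ spends all later rounds in the reserve, because an unvisited reserve point is always available.

\paragraph{The pairs.} For $3\le t\le T/2$ and $1\le i\le\log_2B$, split cluster $t$ into two sets. The set $C^+$ consists of the digits $1+bw_t$ for which bit $i$ of $b-1$ is $1$. The set $C^-$ consists of all other points of the cluster, including the guards. Let $P_{t,i}^\pm$ be the base task with $f$ changed to $0$ on $C^\pm$. Let $g_{t,i}(s)=\pm1$ according to whether the base run selects $x_t\in C^\pm$.

For every $s$, exactly one task of the pair returns $0$ in round $t$. Its run then moves to the reserve, so its loss is within $\epsilon$ of $Ht/T$. The run on the other task equals the base run, so its loss is within $\epsilon$ of $H$. This is condition (i) of Definition \ref{def:pairs}, with $c_{t,i}=H(1+t/T)/2$ and $\Delta_{t,i}=H(1-t/T)\ge H/2$. Condition (ii) follows from Lemma \ref{lem:digits}(b).

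The number of pairs is $(\lfloor T/2\rfloor-2)\log_2B\ge\frac T{21}\log_2\frac nT$. Theorems \ref{thm:upper} and \ref{thm:pairs} now give the sample complexity. \qed

\section{Proof of Theorem \ref{thm:noise}}

Dividing $f$, the noise and all $q_t$ by $H$ does not change the run. So we assume $H=1$ and $4\le q_t\le\Gamma$. Note also that $u\ge1/\Gamma$. Set
\[
m=\lfloor T/54\rfloor,\qquad t_0=24m+2,\qquad\eta=(16B)^{-m},\qquad\omega=\frac1{100B\Gamma},\qquad\Phi=100BT\Gamma .
\]
For a large enough $C_0$, we have $m\ge8$ and $\eta\le\Phi^{-8}$. Also $t_0+m\le T/2$. Call a noise sequence \emph{small} if $|\xi_t|\le1/(2B)$ for all $t$.

\paragraph{The points.} There are $T$ clusters. Cluster $t$ has \emph{live} points $(t,b)$ with integer labels $b$, and for $t\ge2$ it has one further \emph{dead} point. Each cluster has a step size $\lambda_t$ and a set point $p_t$. Each point $x$ has two coefficients, $a(x)$ and $c(x)$. By default, the only label is $b=0$, we have $\lambda_t=p_t=1$, and both coefficients are zero. The exceptions are as follows.
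\begin{itemize}
\item \emph{Anchor}, $t=1$. Here $c(1,0)=1/u_0$.
\item \emph{Calibration}, $2\le t<t_0$. The labels are $-B,\dots,B$, with $\lambda_t=(2/B)^t$ and $c(t,b)=-b\lambda_t/u_0$.
\item \emph{Seed}, $t=t_0$. Here $a(t_0,0)=\eta$.
\item \emph{Digits}, $t_0<t\le t_0+m$. The labels are $-B,\dots,B$, with
\[
\lambda_t=2\omega u_0\eta^2(16B)^{-(t-t_0)},\qquad a(t,b)=\sqrt{2\lambda_t(b+2B)/u_0}.
\]
The first set point is $p_{t_0+1}=\sqrt{1-u_0\eta^2}+2B\lambda_{t_0+1}$, and the others are given by $p_{t+1}=p_t-2B\lambda_t$.
\end{itemize}
We have $0\le a(x)\le\eta$ everywhere, and $a(x)^2\ge\omega\eta^3$ at the live points of digit clusters. The clusters contain at most $2T+50mB\le(B+2)T$ points. Any remaining points of $\cC$ are padding, of norm $1/2$ and orthogonal to all other points.

\paragraph{The Gram matrix.} On the clusters we take $K=K^0+\zeta K^1$, for the following symmetric matrices. The matrix $K^0$ has diagonal entries $1$. Between distinct points of one cluster, $K^0=3/4$ and $K^1=0$. If $x$ is in cluster $t$ and $x'$ is in cluster $r<t$, then $K^0(x,x')=a(x')$. If this $x$ is the live point $(t,b)$, then
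\[
K^1(x,x')=b\,c(x')+\Lambda\left(\I[r=t-1]-\tfrac12\I[r=1]\right),\qquad
K^1(x,x)=-\Lambda't-\frac{(p_t+\lambda_tb)^2}{q_t\lambda_t}.
\]
If $x$ is dead, then $K^1(x,x')=0$ and $K^1(x,x)=-\Lambda't$. The positive constants $\Lambda,\Lambda',\zeta$ are chosen below.

The smallest eigenvalue of $K^0$ is at least $1/4-(B+2)T\eta>0$. So for small $\zeta$, the matrix $K$ is positive definite with diagonal at most $1$. Together with the padding, it is the Gram matrix of $n$ distinct vectors in the unit ball of $\R^n$.

Consider a history with $x_j$ in cluster $j$ for all $j\le t$. Let $\mathbf a_t=[a(x_j)]_{j\le t}$, and let $K_t^0$ be the Gram matrix of the history under $K^0$. Define
\[
V_t=\mathbf a_t^\top(K_t^0+sI)^{-1}\mathbf a_t,\qquad\bar\sigma_t=\sqrt{1-V_t},\qquad Y_t=u\sum_{j\le t}c(x_j)y_j .
\]
For a given history, $V_t$ depends only on $s$. The Schur complement formula gives
\begin{equation}\label{eq:V}
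V_0=0,\qquad V_t=V_{t-1}+\frac{(a(x_t)-V_{t-1})^2}{1+s-V_{t-1}} .
\end{equation}
The absolute row sums of $K_t^0-I$ are at most $T\eta$. By the Neumann series, those of $(K_t^0+sI)^{-1}-uI$ are at most $2T\eta$. In particular $V_t\le2T\eta^2$.

\begin{lemma}\label{lem:round}
The constants $\Lambda,\Lambda',\zeta$ can be chosen so that the following hold for every $s\in\cP$, every small noise sequence, and every $f:\cC\to\{0,1\}$ that equals $1$ at the anchor.
\begin{enumerate}
\item[(a)] For all $t$, the point $x_t$ is in cluster $t$.
\item[(b)] For $t\ge2$, the point $x_t$ is live if and only if $f(x_{t-1})=1$.
\item[(c)] If $x_t$ is live, the distance from its label to $b_t^*=(\bar\sigma_{t-1}Y_{t-1}-p_t)/\lambda_t$ exceeds the smallest possible distance by at most $1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider round $t$, after a history with $x_j$ in cluster $j$ and $|y_j|\le9/8$ for all $j<t$. There are finitely many such sequences of points, and $(s,\mathbf y_{t-1})$ ranges over a compact set. All bounds below are uniform over these choices. Call the points of clusters $t,\dots,T$ \emph{fresh}.

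First let $\zeta=0$. The weights $\alpha=(K_{t-1}^0+sI)^{-1}\mathbf y_{t-1}$ satisfy $|\alpha_j-uy_j|\le3T\eta$ and $|\alpha_j|\le2$. Every fresh point has $\mathbf k_{t-1}(x)=\mathbf a_{t-1}$. So all fresh points have the same index, which is at least $q_t-3T\eta$. A point in a cluster $r<t$ has correlation $\chi\in\{3/4,1\}$ with $x_r$, and at most $\eta$ with every other $x_j$. By \eqref{eq:mono} and $q_t\ge4$, its index is at most
\[
\tfrac98u\chi+5T\eta+q_t\left(1-\tfrac12u\chi^2\right)\le q_t-\tfrac9{32}u+5T\eta\le q_t-\frac1{4\Gamma}.
\]
A padding point has index $q_t/2$. Thus the fresh points win by a uniform margin, and they still win for all small $\zeta$.

Now expand in $\zeta$. Up to a term common to all fresh points, the index of a fresh point $x$ is $\zeta F(x)+O(\zeta^2)$, where
\[
F(x)=\sum_{j<t}K^1(x,x_j)\tilde\alpha_j+\frac{q_tK^1(x,x)}{2\bar\sigma_{t-1}},\qquad
\tilde\alpha=(K_{t-1}^0+sI)^{-1}\left(\mathbf y_{t-1}-\frac{q_t\mathbf a_{t-1}}{\bar\sigma_{t-1}}\right).
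\]
We have $|\tilde\alpha_j-uy_j|\le3T\eta+4\Gamma\eta\le u/16$. For $j<t_0$, row $j$ of $K_{t-1}^0$ is a row of the identity and $a(x_j)=0$, so $\tilde\alpha_j=uy_j$ exactly. These include all $j$ with $c(x_j)\ne0$. Therefore, for $t\ge2$,
\begin{equation}\label{eq:F}
F(t,b)-F(\text{dead point of cluster }t)=\Lambda\left(\tilde\alpha_{t-1}-\tfrac12\tilde\alpha_1\right)+bY_{t-1}-\frac{(p_t+\lambda_tb)^2}{2\lambda_t\bar\sigma_{t-1}} .
\end{equation}

Since $|\xi_j|\le1/8$, the coefficient of $\Lambda$ is at least $u/4$ if $f(x_{t-1})=1$, and at most $-u/4$ if $f(x_{t-1})=0$. Choose $\Lambda$ so large that \eqref{eq:F} is at least $1$ in the first case and at most $-1$ in the second. Then choose $\Lambda'$ so large that each value of $F$ on cluster $t$ exceeds each value on later clusters by at least $1$. As a function of $b$, \eqref{eq:F} is a constant minus $\lambda_t(b-b_t^*)^2/(2\bar\sigma_{t-1})$. Finally, choose $\zeta$ small enough. All three claims follow by induction on $t$.
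\end{proof}

The \emph{base task} has $f=1$ at live points and $f=0$ elsewhere. Under small noise, its run selects only live points.

\begin{lemma}\label{lem:print}
For every sequence of labels $b_{t_0+1},\dots,b_{t_0+m}\in\{-B,\dots,B\}$, there is a single $s\in\cP$ for which the base run selects these labels under every small noise sequence.
\end{lemma}

\begin{proof}
Let $I=\{s\in\cP:v(s)\ge1-\omega\}$. Since $\omega\le1/\Gamma\le1-v(s_{\max})$, the function $v$ maps $I$ onto $[1-\omega,1]$.

\emph{Calibration.} Let $s\in I$. Then $|vy_t-1|\le1/B$ for all $t$. We claim that $|Y_{t-1}-1|\le B\lambda_t$ in each calibration round $t$. This holds for $t=2$, because $Y_1=vy_1$. Suppose it holds for $t$. As $\bar\sigma_{t-1}=p_t=1$, we have $b_t^*=(Y_{t-1}-1)/\lambda_t\in[-B,B]$. So the selected label $b$ satisfies $|b-b_t^*|\le1$. Since $Y_t=Y_{t-1}-b\lambda_tvy_t$,
\[
|Y_t-1|\le\lambda_t|b_t^*-b|+\lambda_t|b|\,|1-vy_t|\le2\lambda_t=B(2/B)^{t+1}.
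\]
This proves the claim. After calibration, $Y_t$ no longer changes. Using $(B/2)^6\ge16B$, we find that in every digit round $t$,
\begin{equation}\label{eq:Y}
|Y_{t-1}-1|\le(2/B)^{24m}\le\eta^4\le\omega u_0\eta^3/4\le\lambda_t/8 .
\end{equation}

\emph{Subtracting a digit.} Let $s\in I$, and let $x_t=(t,b)$ be in a digit cluster. Write $a=a(t,b)$ and $V=V_{t-1}$. By \eqref{eq:V},
\[
\bar\sigma_{t-1}-\bar\sigma_t=\frac{u_0a^2}2\cdot\left[\frac{v\,(1-V/a)^2}{1-uV}\cdot\frac2{\bar\sigma_{t-1}+\bar\sigma_t}\right].
\]
Here $1-v\le\omega\le1/(400B)$, $V\le V_t\le2T\eta^2$, and $V/a\le2T\sqrt{\eta/\omega}\le\Phi^{-2}$. So the bracket is within $1/(24B)$ of $1$. Since $u_0a^2/2=\lambda_t(b+2B)\le3B\lambda_t$, we obtain
\begin{equation}\label{eq:sub}
\big|\bar\sigma_{t-1}-\bar\sigma_t-\lambda_t(b+2B)\big|\le\lambda_t/8 .
\end{equation}

\emph{Choosing $s$.} Compute the functions $\bar\sigma_t(s)$ from \eqref{eq:V} along the prescribed labels. They depend neither on the noise nor on the calibration labels. We construct nested compact intervals $I_t$ such that, for each digit round $t$, the image of $I_{t-1}$ under $\bar\sigma_{t-1}-p_t$ contains $[-2B\lambda_t,2B\lambda_t]$.

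Take $I_{t_0}=I$. On it, $\bar\sigma_{t_0}=\sqrt{1-u\eta^2}$ increases from $\sqrt{1-u_0\eta^2}$ by at least $\omega u_0\eta^2/2=4B\lambda_{t_0+1}$, as required. Given $I_{t-1}$, choose $I_t\subseteq I_{t-1}$ that $\bar\sigma_{t-1}-p_t-b_t\lambda_t$ maps exactly onto $[-\lambda_t/4,\lambda_t/4]$. If $t+1$ is a digit round, then by \eqref{eq:sub} and continuity, the image of $I_t$ under $\bar\sigma_t-p_{t+1}$ contains
\[
[-\lambda_t/8,\lambda_t/8]=[-2B\lambda_{t+1},2B\lambda_{t+1}].
\]

Pick $s\in I_{t_0+m}$ and any small noise sequence. Suppose the run has selected the prescribed labels before digit round $t$. By the choice of $I_t$ and by \eqref{eq:Y}, $|b_t^*-b_t|\le1/4+1/8=3/8$. Every other label is at distance at least $5/8$ from $b_t^*$. So Lemma \ref{lem:round}(c) forces the label $b_t$.
\end{proof}

\paragraph{The pairs.} For a digit cluster $t$ and $1\le i\le\log_2B$, let $C^+$ consist of the points $(t,b)$ with $0\le b<B$ for which bit $i$ of $b$ is $1$. Let $C^-$ consist of the other live points of the cluster. Let $P_{t,i}^\pm$ be the base task with $f$ changed to $0$ on $C^\mp$, and with noise level $\varsigma$.

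Fix any $s\in\cP$ and any small noise sequence. The runs on both tasks select the same $x_t$ as the base run. By Lemma \ref{lem:round}(b), the run with $f(x_t)=1$ stays live and has zero regret. The other run selects only dead points after round $t$, and has average regret $\Delta_{t,i}=(T-t+1)/T\ge1/2$.

Let $\mathcal E$ be the event that the noise is small. For the base run, define
\[
g_{t,i}(s)=\Pr[x_t\in C^+\mid\mathcal E]-\Pr[x_t\in C^-\mid\mathcal E].
\]
Conditioned on $\mathcal E$, the loss on $P_{t,i}^\pm$ is exactly $\Delta_{t,i}(1\mp g_{t,i}(s))/2$. The Gaussian tail bound and the assumption on $\varsigma$ give
\[
\Pr[\mathcal E^c]\le2T\exp\left(-\frac1{8B^2\varsigma^2}\right)\le\epsilon .
\]
So condition (i) of Definition \ref{def:pairs} holds. Condition (ii) follows from Lemma \ref{lem:print}. Hence $m\log_2B=\Omega(T\log B)$ pairs are $\epsilon$-shattered, and Theorem \ref{thm:pairs} completes the proof. \qed

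\end{document}
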